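# EXACT PROBABILITY-CONSTRAINED ESTIMATION IN HIGH-DIMENSIONAL WHITE GAUSSIAN MODELS: A THRESHOLD AT 0 dB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real Gaussian vector $x$ is to be estimated from linear measurements in Gaussian noise so that the mean squared error (MSE) guaranteed with probability $1-\delta$ over $x$ is as small as possible. We allow arbitrary nonlinear estimators and ask which values of $x$ should be given up. For white models of sufficiently large dimension $n$, with $e^{-n/60}\le\delta\le1/2$, giving up the exterior of the centered ball of probability $1-\delta$ is optimal if and only if the signal-to-noise ratio (SNR) is at most one. The unique optimal estimator is then the minimax estimator for that ball, which has a closed form. The same estimator is optimal in white models of any dimension at sufficiently low SNR. In every full-rank model whose SNR exceeds one in some direction, no minimax estimator for a bounded region with $C^1$ boundary is optimal.

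## 1. INTRODUCTION

Average and worst-case MSE are the two classical design criteria for the linear model

$$y=Hx+w. \tag{1}$$

Here $x\sim N(0,C_x)$ is a real $n\times1$ vector, the noise $w\sim N(0,C_w)$ is independent of $x$, both covariances are positive definite, and $H$ has full column rank. Vorobyov, Eldar, Nemirovski and Gershman [1] proposed an intermediate criterion,

$$\min_{\hat x,\,t}\ t\quad\text{subject to}\quad \Pr\nolimits_x\{E_w\|\hat x-x\|^2\le t\}\ge p=1-\delta , \tag{2}$$

where $0<\delta<1$. They took $\hat x$ to be linear and derived a safe convex approximation by the method of [2]. For scalar $x$, a further bound reduced their design to the linear minimax estimator of [3] for an interval.

The motivation for (2) is to disregard unlikely values of $x$. However, (2) prescribes only the total probability of the disregarded values, and the estimator chooses where they lie. Does the best estimator really disregard the least likely ones? Since (2) minimizes the minimax MSE over all sets of probability at least $p$, this is an isoperimetric question: *which set of given Gaussian measure is the easiest to estimate over?*

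The closest earlier results concern a set fixed in advance. The minimax estimator for a sufficiently small ball is the Bayes estimator for the uniform prior on its boundary. This was shown for intervals in [4] and for vectors in [5]. Marchand and Perron [6] proved it for radii up to $\sqrt n$ noise standard deviations and found the limiting cutoff. Pinsker's theorem [7] gives the minimax MSE of ellipsoids asymptotically. To our knowledge, the exact minimizing set has not been identified before.

We show that in high-dimensional white models the answer changes exactly at 0 dB. Section 2 solves (2) over all estimators at and below this threshold, and also treats any fixed dimension at low SNR. Section 3 shows that minimax estimators for smooth bounded regions fail above the threshold, in general models. Conclusions are drawn in Section 4.

## 2. OPTIMAL PROBABILITY-CONSTRAINED ESTIMATOR

### 2.1. Problem formulation

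Let $J=H^TC_w^{-1}H$ and define the SNR as $\rho=\lambda_{\max}(C_xJ)$. Given $x$, the statistic

$$z=J^{-1}H^TC_w^{-1}y\sim N(x,J^{-1})$$

is sufficient. By the Rao–Blackwell theorem we may take estimators to be Borel functions of $z$. We identify those that agree almost everywhere. The MSE of $\hat x$ at $x$ is denoted by $R(x)$. Its sublevel sets are closed by Fatou's lemma.

The model is *white* if $C_x$ and $J$ are multiples of the identity. We assume this throughout Section 2 and rescale so that $J=I$ and $C_x=\rho I$. Let $q$ be the $p$-quantile of $\chi_n^2$. The centered ball of probability $p$ has radius $U=\sqrt{\rho q}$. The distribution function $F$ of $\|x\|$ satisfies

$$F(U)=p,\qquad (\ln F')'(r)=\frac{n-1}{r}-\frac r\rho . \tag{3}$$

Write $du$ for the uniform probability measure on the unit sphere, $\varphi$ for the $N(0,I)$ density, and $\Phi$ for the scalar normal distribution function. Our candidate is the Bayes estimator for $x=Uu$ with $u$ uniform [4]–[6]:

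$$\hat x_U(z)=U\,A(U\|z\|)\frac z{\|z\|},\qquad A=\frac{I_{n/2}}{I_{n/2-1}}, \tag{4}$$

where $I_\nu$ is the modified Bessel function. Denote its MSE at $\|x\|=r$ by $R_U(r)$, and put

$$t_U=R_U(U),\qquad L=UR_U'(U),\qquad \alpha=U^2/n .$$

We have $\|\hat x_U\|<U$, and comparison with the zero estimator gives $t_U\le U^2$.

The function $A$ is increasing and concave on $[0,\infty)$, with

$$A(0)=0,\qquad A'(0)=\frac1n,\qquad A'(\kappa)=1-A(\kappa)^2-\frac{n-1}{\kappa}A(\kappa); \tag{5}$$

see [8]. The posterior law $V$ of $u$ is a von Mises–Fisher law. The covariance of any such law has eigenvalues of the form $A'(\kappa)$ and $A(\kappa)/\kappa$, which lie in $[0,1/n]$. Hence $\hat x_U$ is $\alpha$-Lipschitz.

Exponential tilts of $V$ are again von Mises–Fisher, so $\ln E_V\exp\{\lambda^T(u-E_Vu)\}\le\|\lambda\|^2/(2n)$. As in [9], the variational formula for the relative entropy $D$ then gives, for every law $Q$ on the sphere,

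$$\|E_Qu-E_Vu\|^2\le\frac2n\,D(Q\|V). \tag{6}$$

### 2.2. MSE of the candidate estimator

In Sections 2.2 and 2.3, the positive constants $c,C$ and all lower bounds on $n$ are absolute. Part (a) below is essentially known [6], but follows from the calculation needed for part (b).

**Theorem 1:** For all sufficiently large $n$ and all $0<\alpha\le1.3$:

(a) $R_U(r)\le t_U$ for $0\le r\le U$.

(b) $U^2/3\le L\le3U^2$, and $R_U((1+\eta)U)-t_U\ge0.9L\eta$ for $0\le\eta\le2$.

(c) $|R_U((1+\eta)U)-t_U-L\eta|\le C\sqrt n\,L\eta^2$ for $|\eta|\le1$.

*Proof:* Put $B(k)=A(nk)$ and $G(k)=B(k)/k$. The functions $B,G,B'$ take values in $[0,1]$. By (5), $k^2G^2+G=1+O(1/n)$. Thus $G$ converges uniformly to the positive root $g$ of $k^2g^2+g=1$. By concavity and $B'(0)=1$, the derivative $B'$ also converges locally uniformly on $[0,\infty)$.

Let $x=\tau Uu$ with $0\le\tau\le3$, and set $k=U\|z\|/n$ and $s=u^Tz/\|z\|$. Then

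$$\frac{R_U(\tau U)}{U^2}=E\{\tau^2-2\tau Bs+B^2\},\qquad
R_U'(\tau U)=2E\{(x-\hat x_U)^T(I-\nabla\hat x_U)u\}, \tag{7}$$

where $\nabla\hat x_U=\alpha[GI+(B'-G)zz^T/\|z\|^2]$. Both $R_U/U^2$ and $R_U'/U$ are therefore expectations of fixed polynomials in the bounded quantities $\tau,\alpha,s,B,G,B'$. By the law of large numbers,

$$k^2\to\alpha+\alpha^2\tau^2,\qquad s\to\frac{\tau\sqrt\alpha}{\sqrt{1+\alpha\tau^2}}$$

in probability, uniformly in $\alpha$ and $\tau$. It follows that $R_U(\tau U)/U^2$ converges in $C^1[0,3]$, uniformly in $\alpha$, to $\Psi(\tau^2)$, where

$$\Psi(\omega)=\omega-2\alpha g\omega+1-g,\qquad \frac{1-g}{g^2}=\alpha+\alpha^2\omega .$$

Differentiation gives

$$\frac{dg}{d\omega}=-\frac{\alpha^2g^3}{2-g},\qquad 
\Psi'(\omega)=1-\frac{2\alpha g+\alpha^2g^3}{2-g}.$$

Hence $\Psi$ is convex. At $\omega=1$ we have $g=1/(1+\alpha)$, so

$$\Psi(1)=\frac1{1+\alpha},\qquad \Psi'(1)=\frac1{(1+\alpha)^2}.$$

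The limiting derivative $2\tau\Psi'(\tau^2)$ lies in $[0.37,2]$ at $\tau=1$ and increases for $\tau\ge1$. This proves (b).

The inequality $\Psi(0)<\Psi(1)$ is equivalent to $\alpha^3<1+\alpha$, so it holds with a uniform margin for $0\le\alpha\le1.3$. Convexity and uniform convergence give (a) away from $r=U$. Positivity of the derivative gives (a) near $r=U$.

Finally, the integrand in the second formula of (7) is at most $CU$ in absolute value. At fixed $z$, its derivative in $r=\tau U$ is at most $C$ in absolute value. Differentiating it and the density $\varphi(z-ru)$ gives $|R_U''|\le C(1+U)\le C\sqrt n$. Taylor's formula and (b) prove (c). $\square$

### 2.3. Exact optimality up to 0 dB

**Theorem 2:** There is an absolute constant $n_0$ with the following property. Let the model be white, and let

$$n\ge n_0,\qquad \rho\le1,\qquad \delta\le1/2,\qquad U^2\le1.3n .$$

Then $\hat x_U$ is the unique solution of (2), and the optimal value is $t_U$.

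The last assumption holds whenever $\rho\le1$ and $\delta\ge e^{-n/60}$, because $q\le n+2\sqrt{n\ln(1/\delta)}+2\ln(1/\delta)$ [10].

*Proof:* By Theorem 1(a), the pair $(\hat x_U,t_U)$ is feasible. Let $\hat x=\hat x_U+v$ be any estimator for which $S=\{x:R(x)\le t_U\}$ has probability at least $p$. It suffices to show that $v=0$.

We deform the uniform prior on the sphere into a prior on $S$, and then account separately for the distant part of $S$. Throughout, we use $q\ge n-1$, which holds because the median of $\chi_n^2$ exceeds $n-1$.

*Step 1: A prior on $S$.* Put $\theta=10^{-3}$ and $\varepsilon=1/(\theta n)$, with $n$ large enough that $\varepsilon\le\theta$. For each direction $u$, let $\eta(u)$ be the largest $\eta\in[-\varepsilon,\theta]$ such that $(1+\eta)Uu\in S$. If there is none, set $\eta(u)=-\varepsilon$. Define

$$x(u)=(1+\eta(u))Uu,\qquad \xi=\min\{\eta/\varepsilon,1\},\qquad M=\int\xi\eta\,du .$$

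Then

$$|\xi|\le1,\qquad \xi^2\le\theta n\,\xi\eta,\qquad \eta^2\le\theta\,\xi\eta . \tag{8}$$

We give $x(u)$ the weight $1+\xi(u)$. This weight is zero whenever $x(u)\notin S$.

Let $r_1(u)$ be the smallest $r\ge(1+\theta)U$ with $ru\in S$, or infinity if there is none. Both $\eta$ and $r_1$ are measurable because $S$ is closed. Put

$$\Gamma=\frac1{UF'(U)}\int[1-F(r_1(u))]\,du .$$

*Step 2: Use of the probability constraint.* By (3), $F'$ decreases beyond $U$. On $[(1-\varepsilon)U,U]$ we have $U(\ln F')'\le3n\varepsilon=3/\theta$. Hence, for $-\varepsilon\le\eta\le0$,

$$F((1+\eta)U)-p\le UF'(U)(\eta+3\eta^2/\theta),$$

and in this range $\eta^2=\varepsilon\xi\eta$. For large $n$ and all $\eta\in[-\varepsilon,\theta]$, we conclude that

$$F((1+\eta)U)-p\le UF'(U)(\eta+0.3\,\xi\eta).$$

The radii of the points of $S$ in direction $u$ lie in $[0,(1+\eta)U]\cup[r_1,\infty)$. Thus $\Pr\{x\in S\}\ge p$ implies

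$$\int\eta\,du\ge-0.3M-\Gamma .$$

Theorem 1(c) for $|\eta|\le\varepsilon$, and Theorem 1(b) for $\eta>\varepsilon$, give for large $n$

$$(1+\xi)\,[R_U((1+\eta)U)-t_U]\ge L\eta+0.8L\,\xi\eta .$$

Integrating, we obtain

$$\int(1+\xi)\,[R_U(\|x(u)\|)-t_U]\,du\ \ge\ L\Big(\frac M2-\Gamma\Big)\ \ge\ U^2\Big(\frac M6-3\Gamma\Big). \tag{9}$$

*Step 3: Adapting the estimator to the new prior gains little.* Consider the finite measures

$$dP=(1+\xi)\,\varphi(z-x(u))\,du\,dz,\qquad dP_0=\varphi(z-Uu)\,du\,dz .$$

With $\ell=dP/dP_0$, let $\mathcal D=\int(\ell\ln\ell-\ell+1)\,dP_0$. By (8),

$$\mathcal D=\int\Big[(1+\xi)\ln(1+\xi)-\xi+\tfrac12(1+\xi)U^2\eta^2\Big]du
\le\int(\xi^2+U^2\eta^2)\,du\le2.3\,\theta nM. \tag{10}$$

The change in the posterior mean is

$$b(z)=E_P\{x(u)|z\}-\hat x_U(z)=U\big(E_P\{u|z\}-E_{P_0}\{u|z\}\big)+UE_P\{\eta u|z\}.$$

By the chain rule, the $P$-integral of the relative entropy between the two conditional laws of $u$ is at most $\mathcal D$. Therefore (6), (8) and (10) give

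$$\int\|b\|^2dP\le\frac{4U^2}n\mathcal D+4U^2\int\eta^2du\le14\,\theta U^2M. \tag{11}$$

Since the prior is carried by $S$,

$$0\ge\int(1+\xi)[R(x(u))-t_U]\,du
=\int(1+\xi)[R_U(\|x(u)\|)-t_U]\,du+\int(\|v\|^2-2v^Tb)\,dP .$$

Put $W=U^{-2}\int\|v\|^2dP$, which is finite. Using $2v^Tb\le\|v\|^2/2+2\|b\|^2$ with (9) and (11), we find

$$\frac M8+\frac W2\le3\Gamma . \tag{12}$$

*Step 4: The distant part of $S$.* Let $x\in S$ with $\|x\|\ge(1+\theta)U$. Theorem 1(b) applies up to radius $3U$, and $R_U\ge4U^2$ beyond it. Since $t_U\le U^2$, there is an absolute $a>0$ such that

$$\sqrt{R_U(\|x\|)}\ge\sqrt{t_U}+4aU .$$

By the Gaussian Poincaré inequality, the variance of $\|\hat x_U-x\|$ is at most $\alpha^2\le1.3U^2/n$. Hence $\|\hat x_U-x\|\ge\sqrt{t_U}+2aU$ with probability $1-O(1/n)$. By Markov's inequality, $\|\hat x-x\|\le\sqrt{t_U}+aU$ with probability at least $1-(1+a)^{-2}$. For large $n$, the event

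$$Y=\{z:\|v(z)\|\ge aU\}$$

thus has probability at least $\Phi(-d)$ under $N(x,I)$, for an absolute $d>0$.

Take $x=r_1(u)u$. By the Neyman–Pearson lemma, $Y$ has probability at least $\Phi(-d-(r_1(u)-U))$ under $N(Uu,I)$. Consequently,

$$P_0(Y)\ge\int\Phi\big(-d-(r_1(u)-U)\big)\,du. \tag{13}$$

We now use $\rho\le1$. For $r\ge U$,

$$\frac r\rho=\frac qU+\frac{r-U}\rho\ge\frac{n-1}U+(r-U).$$

Integrating (3), with $r=\tau U$, gives

$$F'(r)\le F'(U)\exp\{-(n-1)(\tau-1-\ln\tau)-(r-U)^2/2\}.$$

For $\tau\ge1+\theta$ we have $\tau-1-\ln\tau\ge c\tau$, and also $r-U\le\tau\sqrt{1.3n}$. Thus, for large $n$,

$$\frac{1-F(r)}{UF'(U)}\le e^{-cn\tau}e^{-(r-U)^2/2},\qquad 
\Phi(-d-(r-U))\ge e^{-C\sqrt n\,\tau}e^{-(r-U)^2/2}.$$

Together with (13), and after decreasing $c$, this yields

$$\Gamma\le e^{-cn}P_0(Y). \tag{14}$$

*Step 5: Conclusion.* The inequalities $1\le2\ell+2(\sqrt\ell-1)^2$ and $(\sqrt\ell-1)^2\le\ell\ln\ell-\ell+1$ imply

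$$P_0(Y)\le2P(Y)+2\mathcal D\le2W/a^2+nM .$$

Substituting into (14) and (12),

$$\frac M8+\frac W2\le3e^{-cn}\Big(\frac{2W}{a^2}+nM\Big).$$

For large $n$ this forces $M=W=0$. Then $P=P_0$ by (10), so $v=0$ almost everywhere. $\square$

### 2.4. Arbitrary dimension at low SNR

**Theorem 3:** For every $n\ge1$ and $0<\delta<1$ there is $\rho_0(n,\delta)>0$ such that, in the white model with $\rho\le\rho_0$, the estimator $\hat x_U$ is the unique solution of (2), and the optimal value is $t_U$.

*Proof:* All limits are as $\rho\to0$, so that $U\to0$. The vector $\zeta=x/U$ has the fixed law $N(0,I/q)$. Fix $T\ge5$, to be chosen below, and let $f_0$ be the density of $z$ under $P_0$.

Uniformly for $\|\zeta\|\le T$, the function $\varphi(z-U\zeta)/f_0(z)-1$ and its first two $\zeta$-derivatives tend to zero in $L^k(f_0)$ for every finite $k$. Also, $\|\hat x_U\|/U\le U\|z\|/n$. Hence $R_U/U^2=\|\zeta\|^2+o(1)$ in $C^2$ on this ball. In particular, $(\hat x_U,t_U)$ is feasible for small $\rho$.

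Let $(\hat x,t_U)$ be feasible. Project $\hat x$ onto the centered ball of radius $TU$, which does not increase the MSE for $\|\zeta\|\le T$. Write the projected estimator as $\hat x_U+Uv$ and its MSE as $\tilde R$. Put

$$\bar v=\int vf_0,\qquad \beta^2=\int\|v\|^2f_0 .$$

Suppose that $\beta>0$. Expanding the square, and using $\|v\|\le T+1$ and the Cauchy–Schwarz inequality, gives

$$(\tilde R-R_U)/U^2=-2\zeta^T\bar v+\beta^2+\psi(\zeta),\qquad \|\psi\|_{C^1}=o(\beta), \tag{15}$$

uniformly in $v$. Since $\hat x_U$ is the Bayes estimator, the left side has average $\beta^2$ over the unit sphere. Thus $\psi$ has average zero there.

We claim that, for small $\rho$,

$$\Pr\{\|\zeta\|\le T,\ \tilde R\le t_U\}\le p-c_1\min\{\beta^2,1\}, \tag{16}$$

where $c_1>0$ depends only on $n$ and $\delta$. It suffices to consider sequences along which $(\bar v,\beta)$ converges.

If $\beta\to0$, the set in (16) is star-shaped with radial function $1+\eta(u)$, where $\eta=O(\beta)$. Its boundary satisfies

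$$(L/U^2)\,\eta+\eta^2-2(1+\eta)u^T\bar v+\beta^2+\psi(u)=o(\beta^2).$$

Since $L/U^2\to2$, we get $\eta=u^T\bar v+o(\beta)$, and then

$$\int\eta^2du=\frac{\|\bar v\|^2}n+o(\beta^2),\qquad 2\int\eta\,du=\frac{\|\bar v\|^2}n-\beta^2+o(\beta^2).$$

By (3), the probability of the set is

$$p-\frac{UF'(U)}2\Big(\beta^2-\|\bar v\|^2+\frac qn\|\bar v\|^2\Big)+o(\beta^2). \tag{17}$$

The factor $UF'(U)$ depends only on $n$ and $\delta$, and the bracket is at least $\min\{1,q/n\}\beta^2$.

If $\beta$ has a positive limit, the upper limit of the probability is at most

$$\Theta=\Pr\{\|\zeta-\bar v\|^2\le1+\|\bar v\|^2-\beta^2\},$$

evaluated at the limiting $(\bar v,\beta)$. This event is either empty or a ball of radius at most one other than the centered unit ball. Hence $\Theta<p$. Moreover, $\Theta$ is continuous on $\{\|\bar v\|\le\beta\}$, has the expansion (17) as $\beta\to0$, and tends to zero as $\beta\to\infty$. So $(p-\Theta)/\min\{\beta^2,1\}$ has a positive lower bound independent of $T$. This proves (16).

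Next let $\|x\|\ge TU$ and $R(x)\le t_U$. With probability at least $3/4$ we have $\|\hat x-x\|\le2U$, and hence $\|v\|\ge1$. Apply the argument for (13) with $d=0$ and $Y=\{\|v\|\ge1\}$. For $\rho\le1/4$, it shows that such points $x$ have total probability at most

$$\gamma_T\,P_0(Y)\le\gamma_T\min\{\beta^2,1\},\qquad 
\gamma_T=\sup_{s\ge T\sqrt q}\frac{\Pr\{\chi_n^2\ge s^2\}}{\Phi(-s/2)} .$$

Since $\gamma_T\to0$ as $T\to\infty$, we can choose $T$ with $\gamma_T<c_1$. Together with (16), this contradicts feasibility. Therefore $\beta=0$. As $\|\hat x_U\|<TU$, it follows that $\hat x=\hat x_U$. $\square$

## 3. FAILURE OF MINIMAX ESTIMATORS ABOVE 0 dB

### 3.1. General models

We return to the general model (1) and use the following standard facts [11]. On a nonempty compact set, a least favorable prior $\pi$ exists. Its Bayes estimator is the unique minimax estimator, and its MSE equals the minimax value on the support of $\pi$.

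A Bayes estimator also determines its prior. Indeed, it equals $z+J^{-1}\nabla\ln f(z)$, where $f$ is the marginal density of $z$, and Gaussian convolution is injective.

The improvement constructed below adapts the device in Hodges' superefficient estimator (see [12]): observations close to a chosen point are mapped to that point.

**Theorem 4:** Let $n\ge1$, $0<\delta<1$ and $\rho>1$. Let $K$ be the closure of a nonempty bounded open set with $C^1$ boundary. Then the minimax estimator for $K$ does not solve (2).

*Proof:* Let $\hat x$ be this estimator and $\pi$ its prior. Both $\hat x$ and $\nabla\hat x$ are bounded. Its MSE $R$ is smooth and tends to infinity with $\|x\|$. Constants may now depend on the model, on $\delta$ and on $K$.

*Step 1: The support of $\pi$ contains a point $x_0$ with $\nabla R(x_0)\ne0$.* Suppose otherwise. Each support point maximizes $R$ over $K$, and an open half-space of directions leads from it into $K$. Hence the Hessian of $R$ is negative semidefinite at every support point.

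For a vector $h$, the estimator $\hat x(z+h)-h$ has MSE $R(x+h)$ at $x$. By orthogonality of the Bayes error,

$$\int[R(x+h)-R(x)]\,d\pi(x)=\int\|\hat x(z+h)-h-\hat x(z)\|^2f(z)\,dz .$$

The left side is at most $o(\|h\|^2)$. Letting $h\to0$ along each direction gives $\nabla\hat x=I$ everywhere, which is impossible for a bounded estimator.

*Step 2: Probability can be exchanged for MSE at a linear rate.* Suppose that $\hat x$ solves (2) with value $t$. Then $S=\{R\le t\}$ is compact and has probability at least $p$. Also $t>0$, since no estimator has zero MSE at two points.

Choose an open ball $O$ around $x_0$ on which one partial derivative of $R$ is bounded away from zero. Take it small enough that $S\setminus O$ is nonempty. The minimax MSE on $S\setminus O$ is less than $t$. Otherwise $\hat x$ would be minimax there, and hence Bayes for a prior carried by $S\setminus O$, although $\pi(O)>0$.

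Thus some bounded estimator $\hat x_1$ has MSE at most $t-2c$ on $S\setminus O$, with $c>0$. By convexity, $\hat x_\varepsilon=(1-\varepsilon)\hat x+\varepsilon\hat x_1$ has MSE at most $t-2c\varepsilon$ at all points of $S$ outside

$$\{x\in O:\ t-C\varepsilon<R(x)\le t\}.$$

By the choice of $O$, this exceptional set has probability at most $C'\varepsilon$.

*Step 3: A remote region restores the probability.* Since $\rho>1$, there is a vector $h$ with $h^TJh=1$ and $h^TC_x^{-1}h=1/\rho<1$. Fix $\kappa\in(1/\rho,1)$, let $d\to\infty$, and put $\varepsilon=e^{-\kappa d^2/2}$. Define

$$\tilde x(z)=\begin{cases}dh,&(z-dh)^TJ(z-dh)\le d,\\ \hat x_\varepsilon(z),&\text{otherwise.}\end{cases}$$

Uniformly on $S$, this modification increases the MSE by at most $e^{-(1+o(1))d^2/2}=o(\varepsilon)$.

On the ball $\|x-dh\|\le\sqrt t/2$, the second case has probability at most $e^{-(1+o(1))d/2}$ and squared error $O(d^2)$. The MSE there is therefore at most $t/4+o(1)$. For large $d$ this ball is disjoint from $S$. Its prior probability is $e^{-(1+o(1))d^2/(2\rho)}$, which eventually exceeds $C'\varepsilon$.

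Hence $\tilde x$ has MSE at most $t-c\varepsilon$ with probability at least $p$, a contradiction. $\square$

### 3.2. Special cases

For a Borel set $K$, write $\mathcal R(K)=\inf_{\hat x}\sup_{x\in K}R(x)$ for its minimax MSE.

**Corollary:** Let the model be white, $n\ge n_0$ and $e^{-n/60}\le\delta\le1/2$. The centered ball of probability $1-\delta$ minimizes $\mathcal R$ among all Borel sets of probability at least $1-\delta$ if and only if $\rho\le1$.

*Proof:* The infimum of $\mathcal R$ over these sets is the value of (2). If $\rho\le1$, this value is $t_U$ by Theorem 2, and the ball attains it by Theorem 1(a). If $\rho>1$ and the ball attained the infimum, its minimax estimator would solve (2), contrary to Theorem 4. $\square$

In the scalar case considered in [1], $A=\tanh$. Theorem 3 then shows that, at sufficiently low SNR and with $J=1$, the exact solution of (2) is

$$\hat x=U\tanh(Uz),\qquad U=\sqrt\rho\;\Phi^{-1}(1-\delta/2).$$

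For $\rho>1$, Theorem 4 shows that no choice of bounded interval makes the corresponding minimax estimator optimal.

## 4. CONCLUSIONS

The probability-constrained estimation problem has been solved exactly, over all estimators, for white Gaussian models of large dimension with SNR at most 0 dB and $e^{-n/60}\le\delta\le1/2$. The optimal estimator disregards the least likely parameter values. Above 0 dB this is no longer optimal, because the prior decays more slowly than the noise, and serving a remote region gains more than it costs.

The results concern exact optimality rather than large numerical gains. In the range of Theorem 2, the ratio of $t_U$ to the linear minimax value $nU^2/(n+U^2)$ tends to one as $n\to\infty$, and the improvement in Theorem 4 may be very small. We have not computed $n_0$, and the constants in the proof would make it large. The exact range of SNR for which the ball is optimal in small dimensions, and the optimal estimator above 0 dB, are not determined here.
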